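\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}

\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\cI}{\mathcal I}
\newcommand{\cO}{\mathcal O}
\newcommand{\Fix}{\mathrm{Fix}}

\title{A Complexity Dichotomy for Weighted Belief Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Belief propagation converges for all potentials once the incoming messages at each node are combined with weights that sum to less than one. We show that this condition, up to a rescaling of the messages, is the exact limit of efficient computation. Fix any connected graph that has no leaves and is not a cycle, and any matrix $W$ of message weights outside the locally consistent family that contains ordinary and tree-reweighted belief propagation. If $\rho(|W|)\le 1$, an approximate fixed point can be found in polynomial time. If $\rho(|W|)>1$, finding one is PPAD-complete, with the graph fixed and only the labels and potentials as input. For spin glasses with bounded couplings on $\Delta$-regular graphs we classify every discount factor $\gamma$ of convex combination belief propagation. The problem is easy for $\gamma\le1$ and for $\gamma=\Delta-1$, which is ordinary belief propagation, and it is PPAD-complete at constant accuracy for all other values. Both results hold for max-product and sum-product messages, and the hardness extends to the normalized min-sum decoder for LDPC codes.
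\end{abstract}

\section{Introduction}

Much of approximate inference in graphical models consists of solving a system of message passing equations. Belief propagation (BP) tries to do this by iteration, which may oscillate when the graph has cycles. The usual explanation is that cycles cause evidence to be counted many times, and a common remedy is to multiply the incoming messages by weights.

Grim and Felzenszwalb (2021) introduced \emph{convex combination belief propagation} (CCBP), in which the weights at each node sum to at most one and are further discounted by a factor $\gamma<1$ \cite{grim21}. Their work builds on the diffusion method in \cite{felzenszwalb19}. They proved that CCBP converges on every graph and for all potentials. The price is accuracy: the beliefs are inexact even on trees, and in their experiment the error falls as $\gamma$ grows. On a $\Delta$-regular graph ordinary BP corresponds to $\gamma=\Delta-1$, so there is a wide range of weights between the two methods. Plain iteration has no guarantee in this range, but one could hope to reach a fixed point by damping, scheduling, continuation or a double loop. This raises the question of how large the weights can be if some algorithm is to succeed for all potentials.

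We answer this question with two dichotomy theorems. The first concerns a single graph with a single choice of weights. We collect the weights in a matrix $W$ and call them \emph{consistent} if they have the algebraic form that makes the edge beliefs around each node agree. Among CCBP weights, only those of ordinary BP are consistent. For inconsistent weights, Theorem \ref{thm:main} states that approximate fixed points are computable in polynomial time when the spectral radius $\rho(|W|)$ is at most one, and that the problem is PPAD-complete otherwise. The condition $\rho(|W|)\le1$ is the convex combination condition after a change of units in each message. Beyond it, solving the message passing equations is as hard as computing a Nash equilibrium, already on the complete graph with four nodes. The second result, Theorem \ref{thm:spin}, finds the same threshold for binary spin glasses with bounded couplings. There ordinary BP is an isolated tractable point, with intractable weights on both sides.

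Weighted messages have a long history in coding theory. Frey and Koetter (2001) introduced the attenuated max-product algorithm \cite{frey01}, and Chen and Fossorier (2002) introduced the normalized min-sum decoder \cite{chen02}. Jian and Pfister (2014) proved that this decoder is a contraction when its weight $a$ and the bit degree $\Delta$ satisfy $a(\Delta-1)<1$ \cite{jian14}. They also gave examples of wrong decisions for larger weights. Mooij and Kappen (2007) and Roosta et al.\ (2008) gave sufficient conditions for convergence in terms of a spectral radius \cite{mooij07,roosta08}. Bouttier et al.\ (2024) did the same for \emph{circular} BP, whose weights are learned from data \cite{bouttier24}. The tractable half of Theorem \ref{thm:main} is a routine application of the contraction argument used in these papers. Our contribution is the converse.

A second line of work obtains convergence from a free energy. Yedidia et al.\ (2005) identified BP fixed points with stationary points of the Bethe free energy \cite{yedidia05}. Fractional and tree-reweighted BP have similar descriptions \cite{wiegerinck02,wainwright05}, and such descriptions lead to convergent double loop methods \cite{yuille02,heskes06}. All of these rules have consistent weights. Shin (2014) gave a polynomial time algorithm for approximate BP fixed points of sparse binary models with bounded potentials \cite{shin14}. He contrasted it with the PPAD-hardness of fixed points of general continuous maps. We are not aware of an earlier complexity classification of message weights, or of an earlier hardness result for the weighted rules in the previous paragraph.

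Section \ref{sec:background} defines the operators and the computational problem. Section \ref{sec:dichotomy} proves the dichotomy for a fixed graph, and Section \ref{sec:spin} treats spin glasses and decoding. Section \ref{sec:discussion} describes what the results leave open. Two supporting proofs are in the appendices.

\section{Background}\label{sec:background}

\subsection{Graphical Models}

A pairwise model on a simple graph $G=(V,E)$ with a finite label set $\Omega$ is given by costs $g_i(x)$ and $h_{ij}(x,y)=h_{ji}(y,x)$, which are the negative logarithms of the potentials. Its energy is
\[
\sum_{i\in V}g_i(x_i)+\sum_{\{i,j\}\in E}h_{ij}(x_i,x_j).
\]
We write $N(i)$ for the neighbors of $i$. Each edge gives two \emph{arcs} $e=(i,j)$ and $\bar e=(j,i)$, and each arc carries a message $\mu_e:\Omega\to\mathbb R$. The arc $(i,j)$ is a \emph{successor} of $(k,i)$ if $j\ne k$. The non-backtracking matrix $B$ has $B_{ef}=1$ if $e$ is a successor of $f$, and $B_{ef}=0$ otherwise.

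We call $G$ \emph{loopy} if it is connected, has minimum degree at least two, and is not a cycle. In this case $B$ is irreducible (see \cite{glover21}), so any arc can be reached from any other by a non-backtracking walk.

\subsection{Weighted Message Passing}

\begin{defn}\label{def:op}
A \emph{weight matrix} $W$ is given by rational numbers $w_{kij}$ for $i\in V$ and $k,j\in N(i)$, where $w_{kij}>0$ if $k\neq j$. We set $W_{ef}=w_{kij}$ for $e=(i,j)$ and $f=(k,i)$, and all other entries are zero. The \emph{min-sum} operator is
\[
(S\mu)_{ij}(y)=\min_{x}\Big\{g_i(x)+h_{ij}(x,y)+\sum_{k\in N(i)}w_{kij}\,\mu_{ki}(x)\Big\}.
\]
The \emph{sum-product} operator is obtained by replacing $\min_x\{\cdot\}$ with $-\log\sum_x\exp(-\{\cdot\})$.
\end{defn}

Min-sum is max-product written in negative logarithms. The weight $w_{jij}$ on the reverse message may have either sign or be zero. We write $|W|$ for the entrywise absolute value of $W$, and $[k=j]$ for the indicator of $k=j$.

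\begin{defn}
The matrix $W$ is \emph{consistent} if, for every arc $(k,i)$, the number $w_{kij}+[k=j]$ is the same for all $j\in N(i)$.
\end{defn}

To explain the name, consider the edge belief $h_{ij}(x,y)+g_i(x)+(W\mu)_e(x)+g_j(y)+(W\mu)_{\bar e}(y)$ at a fixed point. Its min-marginal at $i$ is $g_i+(W\mu)_e+\mu_{\bar e}$. Consistency says that this expression is the same function of the messages for every arc $e$ leaving $i$.

\begin{exmp}
Ordinary BP has $W=B$. Tree-reweighted and fractional BP have $w_{kij}=r_{ki}-[k=j]$ for edge parameters $r_{ki}>0$. These rules are consistent. CCBP has $w_{kij}=\gamma w_{ki}$ for $k\ne j$ and $w_{jij}=0$, so it is consistent only when $W=B$. Circular BP has $w_{kij}=\kappa_i-\alpha_{ij}[k=j]$, so it is consistent only when every $\alpha_{ij}=1$. (We assume here that $G$ has no leaves. Some of these rules also rescale the costs, which is immaterial because we allow all costs.)
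\end{exmp}

\subsection{The Fixed Point Problem}

Normalizing a message amounts to adding a constant. We therefore measure messages by the span $\spn(\varphi)=\max\varphi-\min\varphi$.

\begin{defn}
Messages $\mu$ form an \emph{$\epsilon$-fixed point} if $\spn\big((S\mu)_e-\mu_e\big)\le\epsilon$ for every arc $e$. For fixed $G$ and $W$, the problem $\Fix(G,W)$ is to find an $\epsilon$-fixed point, given $\Omega$, integer costs and an integer $1/\epsilon$, with all numbers written in unary.
\end{defn}

A solution only needs a small residual and may be far from every exact fixed point. This weak requirement and the unary encoding both make hardness results stronger.

\begin{prop}\label{prop:basic}
Let $H\ge1$ bound the absolute values of the costs.
\begin{enumerate}
\item[(a)] Both operators satisfy $\spn((S\mu)_e)\le 2H$ and $\spn((S\mu-S\nu)_e)\le\sum_f|W_{ef}|\spn(\mu_f-\nu_f)$.
\item[(b)] Let $\alpha\ge(3+\log|\Omega|)/\epsilon$, and round the costs $(\alpha g,\alpha h)$ to the nearest integers. If $\mu$ is a $1$-fixed point of either operator for the rounded costs, then $\mu/\alpha$ is an $\epsilon$-fixed point of the min-sum operator for $(g,h)$.
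\end{enumerate}
\end{prop}
\begin{proof}
The minimum and its soft version are monotone and commute with adding a constant, which gives (a). For (b), rounding moves each entry of $S\mu$ by at most $1$, and the soft minimum is below the minimum by at most $\log|\Omega|$. So $\mu$ is a $(3+\log|\Omega|)$-fixed point of min-sum for $(\alpha g,\alpha h)$. The min-sum equations are homogeneous, so we can divide by $\alpha$.
\end{proof}

Normalize the messages to vanish at one label. By (a), $S$ becomes a Lipschitz map of a cube into itself, and it can be evaluated to any precision in polynomial time. Hence fixed points exist and finding an approximate one is in PPAD \cite{papadimitriou94,etessami10}. This also holds when the graph is part of the input. By (b), it is enough to prove hardness for min-sum with rational costs and a small $\epsilon$.

\section{The Dichotomy on a Fixed Graph}\label{sec:dichotomy}

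In this section $G$ is a loopy graph and $W$ is a weight matrix. Constants may depend on both.

\subsection{Convergence}

The matrix $|W|$ is irreducible. By the Perron--Frobenius theorem, $\rho(|W|)\le1$ holds exactly when there is a positive vector $v$ with
\begin{equation}\label{eq:convex}
\sum_f|W_{ef}|\,v_f/v_e\le1\qquad\text{for every arc }e.
\end{equation}
For constant $v$ this says that the weights in each update sum to at most one in absolute value.

\begin{prop}\label{prop:easy}
Suppose \eqref{eq:convex} holds and $\epsilon\le1$. For either operator, an $\epsilon$-fixed point can be found with $O\big(\frac H\epsilon\log\frac{4H\max v}{\epsilon\min v}\big)$ evaluations of $S$.
\end{prop}
\begin{proof}
Let $\vartheta=1-\epsilon/(4H)$. By Proposition \ref{prop:basic}(a), the map $\vartheta S$ contracts the seminorm $\max_e\spn(\mu_e)/v_e$ by the factor $\vartheta$. Let $\mu^{(0)}=0$ and $\mu^{(t+1)}=\vartheta S\mu^{(t)}$. Then
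\[
\spn\big((S\mu^{(t)}-\mu^{(t)})_e\big)\le 2H(1-\vartheta)+\spn\big(\mu_e^{(t+1)}-\mu_e^{(t)}\big)\le\frac\epsilon2+2H\vartheta^t\,\frac{\max v}{\min v}.
\]
Rounding errors are amplified by at most $1/(1-\vartheta)$ in this seminorm, so inverse polynomial precision suffices.
\end{proof}

\subsection{Programs Encoded in the Potentials}

From here until Theorem \ref{thm:main} we assume that $W$ is inconsistent and that $\rho(|W|)>1$. Since the graph is fixed, we store a computation in the labels.

The obstacle is that one table $h_{ij}$ governs both directions of an edge. We give each label a \emph{level}, which is its baseline value in the min-marginal of the edge belief. A label with a high level can read a label with a much lower level without affecting it. Levels must therefore rise along a computation, which seems to rule out feedback. With inconsistent weights, however, a label can have a high level on one edge of a node and a low level on another. This lets us return the output of a computation to its input.

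Choose an arc $(k,s)$ such that $\omega_j=w_{ksj}+[k=j]$ is not constant over $j\in N(s)$. Let $Q$ be the set of arcs $(s,j)$ for which $\omega_j$ is minimal. Choose an arc $f_0$ into $s$ with $\bar f_0\notin Q$. Define
\[
\beta_e=\begin{cases}W_{ef_0}&e\in Q,\\0&e\notin Q,\end{cases}
\qquad\qquad K=\max_e\sum_f|W_{ef}|>1.
\]
Every $e\in Q$ is a successor of $f_0$, so $\beta_e>0$ on $Q$. Note also that $f_0\notin Q$.

\begin{defn}\label{def:program}
A \emph{program} with depth $T$ and bound $C\ge1$ has a label set $\Omega=\{0\}\sqcup\cI\sqcup\cO$ with $\cO=\{o_1,\dots,o_n\}$. Each label in $\cI$ has a rank $r(x)\in\{1,\dots,T-1\}$, and each label in $\cO$ has rank $T$. A pair $(e,y)$ of an arc and a label $y\ne0$ may have one \emph{instruction} $(x,c,\tau)$, with a source label $x$, an offset $c\in[-C,C]$ and a cap $\tau\in[0,C]$. We require that
\begin{enumerate}
\item either $x\in\cI$ and $r(x)<r(y)$, or $x\in\cO$ and $e\in Q$;
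\item labels in $\cO$ have instructions only on the arc $f_0$.
\end{enumerate}
\end{defn}

A program computes a map $F:\mathbb R^n\to\mathbb R^n$ as follows. Given $\xi$, let
\[
\lambda=\max\{0,-\min_v\xi_v\}\qquad\text{and}\qquad \hat\delta_e(o_v)=\beta_e\xi_v.
\]
In order of increasing rank, set $\hat u_e(y)=0$ if $(e,y)$ has no instruction, and otherwise set
\begin{equation}\label{eq:semantics}
\hat u_e(y)=\min\{\tau,\ \hat\delta_e(x)+c+\beta_e\lambda\}.
\end{equation}
For $y\in\cI$ set $\hat\delta_e(y)=\sum_fW_{ef}\hat u_f(y)$. The output is $F_v(\xi)=\hat u_{f_0}(o_v)$. The term $\beta_e\lambda$ will come from the normalization of the messages.

\begin{lemma}\label{lem:compile}
From a program one can compute in polynomial time costs of magnitude $O(C(7K)^T)$ with the following property. For $\epsilon\le1$, every $\epsilon$-fixed point of min-sum yields, in polynomial time, a vector $\xi$ with $\|F(\xi)-\xi\|_\infty\le(3K)^T\epsilon$.
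\end{lemma}
\begin{proof}
\emph{Levels.} Let $\Lambda_t=C(7K)^t$. Let $\omega_{\min}=\min_j\omega_j$ and let $\omega'$ be the least positive value of $\omega_j-\omega_{\min}$. Define messages $\mu^0$ that vanish except for $\mu^0_{ks}(x)=\Lambda_T/\omega'$ when $x\in\cO$. Set $g_i(0)=0$ and $g_i(x)=\Lambda_{r(x)}$ for $x\ne0$, except that $g_s(x)=-\omega_{\min}\Lambda_T/\omega'$ when $x\in\cO$. For $e=(i,j)$ let
\[
\chi_e=g_i+(W\mu^0)_e,\qquad L_e=\chi_e+\mu^0_{\bar e}.
\]
In particular $L_{sj}(x)=(\omega_j-\omega_{\min})\Lambda_T/\omega'$ for $x\in\cO$. Let $Z_e=\{0\}\cup\cO$ if $e\in Q$, and $Z_e=\{0\}$ otherwise. The construction and Definition \ref{def:program} give three facts.
\begin{enumerate}
\item[(L1)] $L_e(x)=0$ for $x\in Z_e$, and $L_e(x)\ge\Lambda_{r(x)}$ for $x\notin Z_e$.
\item[(L2)] If $x$ is the source of $(e,y)$, then $L_e(x)\le\Lambda_{r(y)-1}$. If also $x\in\cO$, then $L_e(x)=0$.
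\item[(L3)] If $(\bar e,x)$ has an instruction, then $x\notin Z_e$. This uses $\bar f_0\notin Q$.
\end{enumerate}

\emph{Pairwise costs.} Let $\tau_e(y)$ be the cap of $(e,y)$, or $0$ if there is no instruction. Let $P_e=L_e+\tau_{\bar e}$, which vanishes on $Z_e$. Define $\Psi_e(x,y)$ as the least of the following numbers that apply:
\[
\begin{array}{ll}
P_e(x)+P_{\bar e}(y)&\text{always},\\
L_{\bar e}(y)+c&\text{if $(e,y)$ has source $x$ and offset $c$},\\
L_e(x)+c&\text{if $(\bar e,x)$ has source $y$ and offset $c$}.
\end{array}
\]
Then $\Psi_e(x,y)=\Psi_{\bar e}(y,x)$, so we may set $h_{ij}(x,y)=\Psi_e(x,y)-\chi_e(x)-\chi_{\bar e}(y)$. All costs have magnitude $O(\Lambda_T)$.

\emph{Fixed point equations.} Let $\mu$ be an $\epsilon$-fixed point, normalized so that $\mu_e(0)=0$. Let $u=\mu-\mu^0$ and $\delta=Wu$. Substitution gives
\[
(S\mu)_e(y)-\mu^0_e(y)=\min_x\{\Psi_e(x,y)+\delta_e(x)\}-L_{\bar e}(y).
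\]
The label $0$ has no instruction and is never a source. So at $y=0$ the right hand side equals
\[
m_e=\min_x\{P_e(x)+\delta_e(x)\},
\]
and $m_e\le0$ because $\delta_e(0)=0$. Subtracting $m_e$, we see that $u_e(y)$ is within $\epsilon$ of the least of the terms
\[
\begin{array}{lll}
\text{(A)}&\tau_e(y),&\\
\text{(B)}&\delta_e(x)+c-m_e&\text{if $(e,y)$ has source $x$ and offset $c$},\\
\text{(C)}&L_e(x)+\delta_e(x)+c-L_{\bar e}(y)-m_e&\text{for each $(\bar e,x)$ with source $y$ and offset $c$}.
\end{array}
\]
The terms (C) carry information backwards. We show that they have no effect at any $\epsilon$-fixed point.

\emph{An a priori bound.} We claim that for every $e$ and every $y\neq0$,
\begin{equation}\label{eq:apriori}
|u_e(y)|\le4\Lambda_{r(y)-1}.
\end{equation}
Term (A) gives $u_e(y)\le C+1$, so only the lower bound needs proof. The definition of $m_e$ gives $L_e(x)+\delta_e(x)-m_e\ge-C$ for all $x$. With (L2), this shows that term (B) is at least $-\Lambda_{r(y)-1}-2C\ge-3\Lambda_{r(y)-1}$. If $y\in\cO$, then $L_{\bar e}(y)=0$ in each term (C) by (L2), so these terms are at least $-2C$. This proves \eqref{eq:apriori} for rank $T$.

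Now suppose \eqref{eq:apriori} holds on all arcs for a label $x$ of rank $t$, and that $x\notin Z_e$. By (L1),
\begin{equation}\label{eq:high}
L_e(x)+\delta_e(x)\ge\Lambda_t-4K\Lambda_{t-1}\ge3\Lambda_{t-1}.
\end{equation}
By (L3) this applies to any term (C) that involves $x$. By (L2) and $m_e\le0$, such a term is at least
\[
3\Lambda_{t-1}-C-\Lambda_{t-1}\ge C\ge\tau_e(y),
\]
so it can be omitted. When $y\in\cI$, every $x$ in a term (C) has higher rank than $y$. Therefore \eqref{eq:apriori} follows by downward induction on the rank.

Since \eqref{eq:apriori} holds for all labels, all terms (C) can be omitted, including those with $y\in\cO$. Moreover \eqref{eq:high} shows that $m_e=\min_{x\in Z_e}\delta_e(x)$.

\emph{Comparison with the program.} Let $\xi_v=u_{f_0}(o_v)$. For $f\ne f_0$ only term (A) is left at $(f,o_v)$, so $|u_f(o_v)|\le\epsilon$. Thus for $e\in Q$,
\[
|\delta_e(o_v)-\beta_e\xi_v|\le K\epsilon\qquad\text{and}\qquad|m_e+\beta_e\lambda|\le K\epsilon.
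\]
For $e\notin Q$ we have $m_e=0=\beta_e$. Comparing (A) and (B) with \eqref{eq:semantics}, induction on $t=r(y)$ gives
\[
|u_e(y)-\hat u_e(y)|\le K(3K)^{t-1}\epsilon+K\epsilon+\epsilon\le(3K)^t\epsilon.
\]
Taking $e=f_0$ and $y=o_v$ proves the lemma.
\end{proof}

\subsection{Amplification}

Next we write programs that multiply a vector by a matrix. The depth must be logarithmic so that the costs in Lemma \ref{lem:compile} stay polynomial.

A \emph{signal on $e$} is a pair $(e,x)$ with $x\in\cI$, and its \emph{value} is $\hat\delta_e(x)$. Fix an arc $e_0\in Q$ and a successor $e_1$ of $e_0$, and let $\beta=\beta_{e_0}$. Our programs begin with labels $\iota_0,\iota_1,\dots,\iota_n$ of rank one. The label $\iota_0$ has no instructions, so it provides a signal of value zero on every arc. For $v\ge1$, the label $\iota_v$ has the single instruction $(o_v,0,1)$ on $e_0$. The signal $(e_1,\iota_v)$ then has value $W_{e_1e_0}z_v$, where
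\[
z_v=\min\{1,\beta(\xi_v+\lambda)\}\in[0,1].
\]

A \emph{step} to an arc $e$ takes signals $(f,x_f)$ on some distinct arcs $f$ with $W_{ef}\ne0$. It creates a new label $y$ with the instruction $(x_f,0,C)$ on each of these arcs, and with rank one more than the largest rank of the $x_f$. The new signal $(e,y)$ has value
\[
\sum_fW_{ef}\min\{C,\ \hat\delta_f(x_f)+\beta_f\lambda\}.
\]
Different steps create different labels, so they do not interfere when they share an arc.

The \emph{ideal value} of a signal is obtained by omitting $\min\{C,\cdot\}$ from every step. It is a linear form in $(z,\lambda)$ that does not depend on $C$. By induction, its absolute value at rank $t$ is at most $(2K)^t(1+\lambda)$. Hence the values equal the ideal values whenever
\begin{equation}\label{eq:nocap}
C\ge(2K)^{T+1}(1+\lambda).
\end{equation}

\begin{lemma}\label{lem:linear}
Let $f$ be an arc and let $n_0\ge\max\{2,n\}$. Let $M$ be an $n\times n$ matrix of non-negative integers with row sums at most $n_0$. With polynomially many steps in $n_0$ and ranks $O(\log n_0)$, one can construct $n$ signals on $f$ with ideal values
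\[
\Gamma\,(Mz)_v+\kappa\lambda,\qquad v=1,\dots,n.
\]
The numbers $\Gamma$ and $\kappa$ do not depend on $v$, and $n_0\le\Gamma\le n_0^{O(1)}$.
\end{lemma}
\begin{proof}
We build three devices, each from a constant number of steps. In each one, the ideal value of the output is a linear form in the inputs plus a fixed multiple of $\lambda$. We leave the multiples of $\lambda$ out of the notation.

\emph{Transport.} Steps along a non-backtracking walk move a signal from any arc to any other. They multiply it by a positive constant, the gain of the walk.

\emph{Addition.} Let $e$ leave a node of degree at least three, so that $e$ is a successor of two arcs $f_1$ and $f_2$. For $l=1,2$ take a closed non-backtracking walk that goes from $e_1$ to $f_l$, continues to $e$, and returns to $e_1$. Use the same return route for both, and let $a_l>0$ be the gain. Given signals $s_1,s_2$ on $e_1$, transport them to $f_1,f_2$, combine them in one step to $e$, and return to $e_1$. This gives $a_1s_1+a_2s_2$. If we first send $s_1$ around the second walk and $s_2$ around the first, we obtain $a_1a_2(s_1+s_2)$.

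\emph{Amplification.} Since $|W|$ is irreducible and $\rho(|W|)>1$, there is an $\ell$ with $(|W|^\ell)_{e_1e_1}\ge4$. We define a signal $X(t,e,\sigma)$ on $e$ for each $0\le t\le\ell$, each arc $e$ and each sign $\sigma$. Let $X(0,e_1,+)$ be the input, and let the other signals with $t=0$ be zero. Obtain $X(t,e,\sigma)$ by a step from the signals $X(t-1,f',\sigma\sgn W_{ef'})$, over all $f'$ with $W_{ef'}\ne0$. By induction, the coefficient of the input in $X(t,e,\sigma)$ is zero or has sign $\sigma$, and its absolute values for the two signs add up to $(|W|^t)_{ee_1}$. So one of the signals $X(\ell,e_1,\pm)$ has a gain of absolute value at least $2$. Two copies in series have a positive gain of at least $4$.

For each $v$, build a complete binary tree of adders of depth $\lceil\log_2n_0\rceil$. Feed the signal $(e_1,\iota_w)$ to $M_{vw}$ of its leaves, for each $w$, and feed zero to the rest. Follow the tree by $O(\log n_0)$ amplifiers and a transport to $f$, so that the total gain $\Gamma$ is at least $n_0$. This gain is a product of $O(\log n_0)$ constants. The circuits for different $v$ differ only in the signals at the leaves, and these have no $\lambda$ term. Therefore $\Gamma$ and $\kappa$ are the same for all $v$.
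\end{proof}

\subsection{Hardness}

We reduce from the following form of the Nash equilibrium problem.

\begin{prop}\label{prop:nash}
Given a square matrix $R$ of non-negative integers written in unary, it is PPAD-hard to find a probability vector $p$ such that $(Rp)_v\ge\max_w(Rp)_w-1$ whenever $p_v>0$.
\end{prop}
\begin{proof}
This is a standard consequence of \cite{chen09}. Appendix \ref{app:nash} gives the details.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let $G$ be a loopy graph and let $W$ be a weight matrix on $G$. The following hold for both the min-sum and the sum-product operator.
\begin{enumerate}
\item If $\rho(|W|)\le1$, then $\Fix(G,W)$ can be solved in polynomial time.
\item If $\rho(|W|)>1$ and $W$ is not consistent, then $\Fix(G,W)$ is PPAD-complete, even with $\epsilon=1$.
\end{enumerate}
\end{thm}
\begin{proof}
The first part is Proposition \ref{prop:easy}. For the second, let $R$ be an $n\times n$ instance of the problem in Proposition \ref{prop:nash}. We construct a program and a tolerance $\eta\le1$ such that a solution for $R$ can be read from any $\xi$ with $\|F(\xi)-\xi\|_\infty\le\eta$. The depth will be logarithmic in the size of $R$, and $|\Omega|$, $C$ and $1/\eta$ will be polynomial. Lemma \ref{lem:compile} with $\epsilon=\eta/(3K)^T$, followed by Proposition \ref{prop:basic}(b), then completes the reduction.

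\emph{Case 1: $W$ has no negative entry.} No step can subtract in this case, so we use the normalization term $\lambda$ to compare the outputs. Apply Lemma \ref{lem:linear} with $M=R$ and $f=f_0$, taking $n_0\ge2+1/\beta$. Give $o_v$ the instruction on $f_0$ whose source is the label of the $v$-th signal, whose cap is $C$, and whose offset is
\[
c_v=-\Gamma\,(R\mathbf 1)_v-2.
\]
Let $\eta=1$ and $C=(2K)^{T+1}(2+\max_v|c_v|)$. This is not circular, because $T$ and $\Gamma$ do not depend on $C$.

Suppose $\|F(\xi)-\xi\|_\infty\le1$. All signal values are non-negative, so $F_v(\xi)\ge c_v$ and $\lambda\le1+\max_v|c_v|$. Thus \eqref{eq:nocap} holds and the caps $C$ have no effect. With $p=\mathbf 1-z\geq0$ we get
\[
F_v(\xi)=-\Gamma\,(Rp)_v-2+\kappa\lambda.
\]
If $\lambda=0$, this gives $\xi_v\le-1$, which contradicts the definition of $\lambda$. Hence $\lambda=-\min_w\xi_w$, and
\[
p_v=\max\big\{0,\ 1-\beta\,(\xi_v-\min_w\xi_w)\big\}.
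\]
Some entry of $p$ equals one, so $\sum_vp_v\ge1$. If $p_v>0$, then for every $w$,
\[
\Gamma\big((Rp)_w-(Rp)_v\big)=F_v(\xi)-F_w(\xi)\le\xi_v-\xi_w+2\le1/\beta+2\le\Gamma.
\]
Therefore $p/\sum_vp_v$ is a solution for $R$.

\emph{Case 2: $W$ has a negative entry.} This entry is $W_{\bar ff}$ for some arc $f$. Let $D=2+\max_{v,w}R_{vw}$ and $M_{vw}=D-R_{vw}\in[2,D]$. Apply Lemma \ref{lem:linear} to $M$ and $f$. For each $v$ create a label $q_v$ with one instruction, on $f$, that reads the $v$-th signal with offset $-\Gamma$ and cap $0$. Since $\hat u_f(q_v)\le0$, the signal $(\bar f,q_v)$ has a non-negative value for every $\xi$. Transport it to $f_0$, which keeps it non-negative. Let $o_v$ read the result with offset $\eta$ and cap $C$. Let $a>0$ be $|W_{\bar ff}|$ times the gain of this transport. We choose $n_0$ and $\eta$ so that
\[
\Gamma\ge\frac{2(D+1)}{a\beta}\qquad\text{and}\qquad\eta=\min\Big\{1,\frac1{4\beta nD(D+1)}\Big\}.
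\]

Suppose $\|F(\xi)-\xi\|_\infty\le\eta$. Since $F_v(\xi)\ge\eta$, we have $\xi\ge0$ and $\lambda=0$. With $C=(2K)^{T+1}(1+\Gamma)$ the caps $C$ have no effect, and so
\[
F_v(\xi)=\eta+a\Gamma t_v,\qquad\text{where }t_v=\max\{0,1-(Mz)_v\}.
\]
If $t_v>0$, then $z_v\le(Mz)_v/2<1$. It follows that $1>z_v=\beta\xi_v\ge a\beta\Gamma t_v$, so $t_v\le1/(2(D+1))$. If $t_v=0$, then $z_v\le2\beta\eta$. Let $p_v=z_v$ in the first case and $p_v=0$ in the second. Then for every $w$,
\[
(Mp)_w\ge1-t_w-2\beta\eta nD\ge1-\frac1{D+1},
\]
while $(Mp)_v<1$ whenever $p_v>0$. The entries of $M$ are at most $D$, so the same inequality gives $\sum_vp_v\ge1/(D+1)$. Thus $\bar p=p/\sum_vp_v$ satisfies $(M\bar p)_v\le(M\bar p)_w+1$ for all $w$ whenever $\bar p_v>0$. Since $R\bar p=D\mathbf 1-M\bar p$, the vector $\bar p$ is a solution for $R$.
\end{proof}

\begin{exmp}
Let $G$ be the complete graph on four nodes and let $W=aB$, so that $\rho(W)=2a$. Approximate fixed points are computable in polynomial time for $a=0.5$, and the problem is PPAD-complete for $a=0.51$ and for $a=0.99$. On any loopy graph $\rho(B)>1$. So an arbitrarily small change to a single weight of ordinary BP makes the problem PPAD-complete.
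\end{exmp}

\section{Spin Glass Model}\label{sec:spin}

The hard instances above need many labels. We now let the graph grow instead, and consider the model used in the experiments of \cite{grim21}. It has $\Omega=\{-1,1\}$, $g_i(x)=-\theta_ix$ and $h_{ij}(x,y)=-J_{ij}xy$. We fix an integer $\Delta\ge3$ and a rational $a>0$, and take $W=aB$. On a $\Delta$-regular graph this is CCBP with uniform weights and $\gamma=a(\Delta-1)$.

Write $\mu_{ij}(x)=-u_{ij}x$ up to a constant, and define the \emph{field} at $i$ as $\Phi_i=\theta_i+a\sum_{k\in N(i)}u_{ki}$. Let $\Pi_{[p,q]}$ be the projection of the real line onto $[p,q]$, and let $\clip(\cdot,J)=\Pi_{[-J,J]}$. An $\epsilon$-fixed point of min-sum satisfies, with error at most $\epsilon$,
\begin{equation}\label{eq:spin}
u_{ij}=\sgn(J_{ij})\,\clip\big(\Phi_i-au_{ji},\,|J_{ij}|\big).
\end{equation}
The statements about gadgets below hold at every $\epsilon$-fixed point, with $\epsilon\le1$, of every model that contains the gadget. The constants in $O(\epsilon)$ depend only on $a$ and the gadget.

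\subsection{One-Way Links}

\begin{lemma}\label{lem:link}
Let $a\ne1$. There are rationals $p<q$, with $p<0<q$ if $a<1$, such that the following holds. For any rational $t>0$ and sign $\sigma$, two nodes $i,j$ can be joined through a new node $v$ of degree two so that
\[
au_{vi}=c+O(\epsilon)\qquad\text{and}\qquad au_{vj}=c'+\sigma a^2\,\Pi_{[tp,tq]}(\Phi_i)+O(\epsilon).
\]
The rationals $c,c'$ depend only on $a$, $t$ and $\sigma$.
\end{lemma}
\begin{proof}
Set $J_{iv}=J_1$, $J_{vj}=\sigma J_2$ and $\theta_v=J_1+aJ_2$, with $J_1,J_2>0$. Since $|u_{jv}|\le J_2+\epsilon$, the message from $v$ to $i$ is saturated, that is, $u_{vi}=J_1+O(\epsilon)$. Consequently
\[
\sigma u_{vj}=\clip\big(J_1+aJ_2+a\clip(\Phi_i-aJ_1,J_1),\ J_2\big)+O(\epsilon).
\]
If $a<1$, take $J_1=(1-a)t$ and $J_2=(1+a)t$. The argument of the outer clip stays in $[0,J_2]$, so only the inner clip acts. This gives $[p,q]=[-(1-a)^2,\,1-a^2]$.

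If $a>1$, take $J_1=(a+1)t$ and $J_2=(a-1)t$. The argument of the outer clip ranges from $-J_2$ to a value above $J_2$, so the inner clip can be omitted. This gives $p=a^2-1$ and $q=p+2(a-1)/a$.
\end{proof}

We call this gadget a \emph{link} from $i$ to $j$. Whenever we add a link we subtract $c$ from $\theta_i$ and $c'$ from $\theta_j$. Up to $O(\epsilon)$, the link then contributes nothing to $\Phi_i$ and contributes $\sigma a^2\Pi_{[tp,tq]}(\Phi_i)$ to $\Phi_j$.

\subsection{Amplification with Two Labels}

When $a<1$ a link weakens its input. Near the threshold $a=1/(\Delta-1)$, we recover the loss by using subgraphs that pass messages in both directions and are almost unstable.

\begin{defn}
A \emph{block} is a connected graph with $a\rho(B)<1$ whose edges all have the same coupling $J>0$, and which is joined to the rest of the model only by links. The \emph{drive} $\zeta_i$ at a node of the block is $\theta_i$ plus $a$ times the sum of the messages it receives from links. The \emph{response matrix} is $Y=\sum_{\ell\ge0}a^\ell A_\ell$, where $(A_\ell)_{ij}$ counts the non-backtracking walks of length $\ell$ from $i$ to $j$ in the block.
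\end{defn}

Every tree, including a single node, has $\rho(B)=0$ and can be used as a block.

\begin{lemma}\label{lem:block}
Given a block and a bound on $\|\zeta\|_\infty$, every sufficiently large $J$ gives $\Phi=Y\zeta+O(\epsilon)$ on the block.
\end{lemma}
\begin{proof}
By \eqref{eq:spin}, the messages inside the block satisfy $|u|\le(\|\zeta\|_\infty+1)\mathbf 1+aB|u|$ entrywise. The matrix $(I-aB)^{-1}$ is non-negative, so these messages are bounded independently of $J$. For large $J$ no clip acts, and $u=\tilde\zeta+aBu+O(\epsilon)$ with $\tilde\zeta_{ij}=\zeta_i$. Expanding $(I-aB)^{-1}$ as a power series gives the formula for $\Phi$.
\end{proof}

\begin{lemma}\label{lem:resonance}
Let $1/(\Delta-1)<a<1$. There is a block of maximum degree at most $\Delta$ such that the submatrix $Y_{PP}$ indexed by its set of leaves $P$ is positive definite and has an eigenvalue greater than $a^{-2}$.
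\end{lemma}
\begin{proof}
The construction is in Appendix \ref{app:block}.
\end{proof}

We now connect such blocks in series. A chain of stable stages with one-way coupling can have exponentially large gain, an effect known in physics as directional amplification (see, e.g., \cite{wanjura20}).

\begin{lemma}\label{lem:amp}
Let $a>1/(\Delta-1)$ and $a\ne1$. For all rationals $\Gamma_0$, $\zeta_0$ and $b$ there is a gadget of maximum degree at most $\Delta$, with an input node and an output node of degree one, and a number $\Gamma\ge\Gamma_0$, such that the following holds. Suppose the only other edges at the gadget belong to links into the input node or out of the output node. If the drive $\zeta$ at the input node has $|\zeta|\le\zeta_0$, then the field at the output node is $b+\Gamma\zeta+O(\epsilon)$.
\end{lemma}
\begin{proof}
Before the corrections for links, set $\theta=b$ at the output node and $\theta=0$ at all other nodes of the blocks below, except the input node. If $a>1$, use a single block that is a path of length $\ell$. Lemma \ref{lem:block} gives $\Gamma=a^\ell$.

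If $a<1$, take the block from Lemma \ref{lem:resonance} and let $Y'=a^2Y_{PP}$. The trace of $(Y')^\ell$ tends to infinity, so there are an $\ell\geq1$ and a leaf $i$ with $\Gamma=a^2((Y')^\ell)_{ii}\ge\Gamma_0$. Take $\ell$ copies of the block, and add a link from each leaf of a copy to the same leaf of the next copy. Let the input and output nodes be single-node blocks. Add a link from the input node to leaf $i$ of the first copy, and a link from leaf $i$ of the last copy to the output node. All links have positive sign. Each leaf now has degree at most three.

Going along the chain, choose the parameter $t$ of each link and the coupling $J$ of each block large enough for the bounds already obtained at the preceding stage. Since $p<0<q$, no projection acts. By Lemmas \ref{lem:link} and \ref{lem:block}, the fields at the leaves of copy $l$ are $\zeta$ times the $i$-th column of $(Y')^l$, up to $O(\epsilon)$. The last link gives the claim.
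\end{proof}

\subsection{Classification}

We use the problem \textsc{Pure-Circuit}. An instance is a set of variables, each of which is the output of exactly one gate. A solution assigns a value in $\{0,1,\bot\}$ to each variable, subject to the following rules.
\begin{itemize}
\item A NOT gate maps $0$ to $1$ and $1$ to $0$.
\item A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
\item A PURIFY gate has one input and two outputs, at least one of which is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.
\end{itemize}
Deligkas et al.\ (2022) proved that finding a solution is PPAD-complete, even when every variable directly feeds at most two others \cite[Corollary 2.3]{deligkas22}.

\begin{thm}\label{thm:spin}
Fix $\Delta\ge3$, a rational $\gamma>0$ and an integer $H\geq1$. Consider the problem of finding a $1$-fixed point for the weights $W=\frac{\gamma}{\Delta-1}B$, given a spin glass on a $\Delta$-regular graph with integers $\theta_i,J_{ij}\in[-H,H]$. The following hold for both the min-sum and the sum-product operator.
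\begin{enumerate}
\item If $\gamma\le1$ or $\gamma=\Delta-1$, the problem can be solved in polynomial time.
\item For every other $\gamma$, the problem is PPAD-complete once $H$ exceeds a constant that depends on $\gamma$ and $\Delta$.
\end{enumerate}
\end{thm}
\begin{proof}
For $\gamma\le1$, use Proposition \ref{prop:easy} with constant $v$. For $\gamma=\Delta-1$ the rule is ordinary BP. Shin's algorithm finds sum-product messages that satisfy the BP equations up to factors $1\pm\epsilon$ in time polynomial in $|V|$ and $1/\epsilon$, for binary models with bounded degrees and bounded costs \cite[Theorem 4]{shin14}. The min-sum case follows from Proposition \ref{prop:basic}(b) with $\alpha=4$.

For the second part let $a=\gamma/(\Delta-1)$, and take an instance of \textsc{Pure-Circuit}. For each variable $v$ define an affine form $\ell_v$ in the inputs of its gate:
\[
\text{NOT: }\ \tfrac12-x_w,\qquad\text{NOR: }\ \tfrac12-x_w-x_{w'},\qquad\text{PURIFY: }\ x_w-\tfrac14\ \text{ and }\ x_w-\tfrac34.
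\]
Suppose a vector $x$ with entries in $[0,1]$ satisfies
\begin{equation}\label{eq:threshold}
\ell_v(x)\ge\tfrac14\implies x_v=1,\qquad\qquad\ell_v(x)\le-\tfrac14\implies x_v=0.
\end{equation}
Reading fractional entries as $\bot$ then gives a solution. In particular, the first output of a PURIFY gate is $1$ if $x_w\ge1/2$, and the second is $0$ if $x_w\le1/2$.

For each $v$ take a copy of the gadget in Lemma \ref{lem:amp}, with $b=p$ and $\Gamma_0=8/a^2$. Let $\Phi^v$ be the field at its output node, and define
\[
x_v=\frac{\Pi_{[p,q]}(\Phi^v)-p}{q-p}\in[0,1].
\]
For each $x_w$ that occurs in $\ell_v$, add a link from the output node of $w$ to the input node of $v$. This link has $t=1$, and its sign is the coefficient of $x_w$. With a suitable $\theta$ at the input node of $v$, the drive there is $a^2(q-p)\ell_v(x)+O(\epsilon)$. It is bounded by a constant that depends only on $a$, which we take as $\zeta_0$. Hence
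\[
\Phi^v=p+\Gamma a^2(q-p)\,\ell_v(x)+O(\epsilon).
\]
Since $\Gamma a^2\ge8$, this implies \eqref{eq:threshold} when $\epsilon$ is a small constant that depends only on $a$ and $\Delta$.

The graph has maximum degree at most $\Delta$, and its costs come from a fixed finite set. To make it regular, take two copies and join each node of degree less than $\Delta$ to its twin by an edge with coupling zero. Repeat this at most $\Delta$ times. The messages on the new edges are at most $\epsilon$ in absolute value, so they only add $O(\epsilon)$ to the errors in \eqref{eq:spin}. Finally, apply Proposition \ref{prop:basic}(b) with a constant $\alpha$.
\end{proof}

\subsection{Normalized Min-Sum Decoding}

The normalized min-sum decoder with factor $a$ works on the Tanner graph of a binary code \cite{chen02,jian14}. A bit sends to a check its log-likelihood ratio plus $a$ times the sum of the messages from its other checks. A check sends to a bit the least absolute value of its other incoming messages, multiplied by the product of their signs. The next result complements the convergence theorem of Jian and Pfister for $a(\Delta-1)<1$. Their theorem is stated for regular codes, while the codes below are irregular.

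\begin{cor}
Let $a<1$ be a rational with $a(\Delta-1)>1$. It is PPAD-hard to find messages that satisfy every equation of the normalized min-sum decoder with error at most $1$. This holds for codes with check degree three and bit degree at most $\Delta$, with log-likelihood ratios bounded by a constant.
\end{cor}
\begin{proof}
Take a hard instance from Theorem \ref{thm:spin}. Create a bit with log-likelihood ratio $\theta_i$ for each node, and a bit with log-likelihood ratio $J_{ij}$ for each edge. For each edge, create a check on the bit of that edge and the bits of its endpoints. An edge bit has only one check, so its message is $J_{ij}$. Let $u_{ij}$ be the message from the check of $\{i,j\}$ to the bit $j$. The decoder equations then give \eqref{eq:spin} with error at most $2$. Multiplying all log-likelihood ratios by a constant makes this error small enough.
\end{proof}

\section{Discussion}\label{sec:discussion}

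Convergent variants of BP have mostly been designed in one of two ways: by making the operator a contraction, or by deriving it from a free energy, which gives consistent weights. Theorem \ref{thm:main} shows that a weighting scheme that is to work for all potentials has no third option, unless every problem in PPAD can be solved in polynomial time. It must satisfy the rescaled convex combination condition \eqref{eq:convex} or be consistent. The obstruction lies in the equations, so it applies to every method of solving them. For example, under the same assumption, no polynomial time continuation method can produce fixed points at the intermediate values of $\gamma$ between CCBP and BP on all spin glasses, even though both endpoints are tractable.

These are worst case results. They are compatible with the good behavior of normalized min-sum on random channel noise, and they do not bound the error of the beliefs. The constant $H$ in our proof of Theorem \ref{thm:spin} grows as $\gamma$ approaches $1$ or $\Delta-1$, and we have not tried to optimize it.

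Theorem \ref{thm:main} makes no claim about consistent weights with $\rho(|W|)>1$. For such weights a label has the same level on all edges of a node, so our construction cannot close its feedback loop. This family includes the rules $w_{kij}=r_{ki}-[k=j]$ with $r_{ki}\ne r_{ik}$, which do not arise from the usual reweighted free energies. We leave their complexity open.

\appendix

\section{Nearly Critical Blocks}\label{app:block}

Here we prove Lemma \ref{lem:resonance}. We tune the spectral radius by subdividing the edges of a graph with large girth. This idea comes from work on growth rates of subgroups of free groups \cite{timar26,coulon26}. We also need every node to remain close to a leaf, and a lower bound on the response at the leaves. The latter uses the Ihara--Bass formula \cite{bass92}, which was applied to BP in \cite{watanabe09}.

\begin{proof}[Proof of Lemma \ref{lem:resonance}]
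\emph{Subdivisions.} Let $X$ be a connected $\Delta$-regular graph. Give each edge a positive integer length and replace it by a path of that length. Let $\rho$ be the non-backtracking spectral radius of the resulting graph. By Gelfand's formula, $\log\rho$ is the exponential growth rate in $t$ of the number of non-backtracking walks in $X$ of total length at most $t$.

Call a set of edges \emph{$r$-sparse} if any $r$ consecutive edges of a non-backtracking walk in $X$ meet the set at most once. Suppose we increase the length of each edge in such a set by one. A walk of length at most $t$ then has length at most $t(1+1/r)+1$. So the new spectral radius satisfies
\begin{equation}\label{eq:subdiv}
\rho_{\mathrm{new}}\ge\rho^{\,r/(r+1)}.
\end{equation}

Fix integers $r\ge2$ and $\ell\ge2$ with $(\Delta-1)^{1/\ell}<1/a<(\Delta-1)^{r/(r+1)}$. Let $g\ge r$ be a parameter, and choose $X$ with girth greater than $g$ \cite{erdos63}. Take a maximal set of edges at pairwise distance at least $r$. This set is $r$-sparse. Give its edges length two and all other edges length one. Then $\rho>1/a$ by \eqref{eq:subdiv}.

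If all lengths were $\ell$, we would have $\rho=(\Delta-1)^{1/\ell}<1/a$. Increase the lengths towards $\ell$, one edge and one unit at a time, and stop as soon as $\rho<1/a$. A single edge is $g$-sparse, so \eqref{eq:subdiv} gives
\[
1<a^{-g/(g+1)}\le\rho<1/a.
\]
Attach a leaf to each node of degree two. This does not change $\rho$, because the new arcs lie on no closed non-backtracking walk. The result is a block of maximum degree $\Delta$. By the maximality of the initial set, every node is within distance $r_1=(r+2)\ell$ of a leaf. Note that $r_1$ does not depend on $g$, while $1/\rho\to a$ as $g\to\infty$.

\emph{The response matrix.} Let $A$ and $D$ be the adjacency and degree matrices of the block, and let $\Theta(t)=I-tA+t^2(D-I)$. We have $A_1=A$, $A_2=A^2-D$ and $A_{l+1}=AA_l-(D-I)A_{l-1}$ for $l\ge2$. These recurrences give
\[
\Theta(a)\,Y=(1-a^2)I.
\]
The Ihara--Bass formula states that $\det(I-tB)=(1-t^2)^{|E|-|V|}\det\Theta(t)$. Hence $\Theta(t)$ is non-singular for $0\le t\le a$ and singular at $t=1/\rho<1$. Since $\Theta(0)=I$, both $\Theta(a)$ and $Y$ are positive definite. Moreover
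\[
\|\Theta(a)-\Theta(1/\rho)\|\le3\Delta\,|a-1/\rho|.
\]
So the least eigenvalue of $\Theta(a)$ tends to zero as $g\to\infty$, and the largest eigenvalue $\Lambda$ of $Y$ tends to infinity.

\emph{The response at the leaves.} The entries of $Y$ are positive, so $\Lambda$ has a positive unit eigenvector $\psi$. The vector $\Theta(a)\psi=(1-a^2)\psi/\Lambda$ is positive. For adjacent nodes $i$ and $j$ this implies
\[
a\psi_j\le\big(1+a^2(\Delta-1)\big)\psi_i\le\Delta\psi_i.
\]
Each node is within distance $r_1$ of a leaf, and at most $\Delta^{r_1+1}$ nodes are within this distance of a given leaf. Therefore
\[
1=\sum_j\psi_j^2\le\Delta^{r_1+1}(\Delta/a)^{2r_1}\sum_{i\in P}\psi_i^2.
\]
The matrix $Y-\Lambda\psi\psi^{\mathsf T}$ is positive semidefinite, so the largest eigenvalue of $Y_{PP}$ is at least $\Lambda\sum_{i\in P}\psi_i^2$. This exceeds $a^{-2}$ when $g$ is large.
\end{proof}

\section{Symmetric Games}\label{app:nash}

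\begin{proof}[Proof of Proposition \ref{prop:nash}]
A pair of mixed strategies is an \emph{$\epsilon$-well-supported} equilibrium if every pure strategy in use is within $\epsilon$ of a best response. Chen, Deng and Teng (2009) proved that finding an $n^{-6}$-well-supported equilibrium of an $n\times n$ game $(U_1,U_2)$ with payoffs in $[0,1]$ is PPAD-hard \cite{chen09}. Add $1$ to every payoff, and form the usual symmetrization
\[
R'=\begin{pmatrix}0&U_1\\U_2^{\mathsf T}&0\end{pmatrix}.
\]
Let $R$ be $8n^6R'$ rounded to the nearest integers, and let $p$ be a solution for $R$. Then every strategy in the support of $p$ is within $\epsilon=1/(4n^6)$ of a best response to $p$ in $R'$.

Let $m$ be the mass of $p$ on the first half of the strategies. Strategies in the first half earn at most $2(1-m)$, and strategies in the second half earn at least $m$. If $m>0$, then $m-\epsilon\le2(1-m)$. So in all cases $m\le3/4$, and by symmetry $m\ge1/4$. Normalizing the two halves of $p$ therefore gives a $4\epsilon$-well-supported equilibrium of $(U_1,U_2)$.
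\end{proof}

\end{document}
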